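# Smoothed Learning Is Governed by Channel Capacity, Not Surface Area

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the smoothed agnostic model of Chandrasekaran, Klivans, Kontonis, Meka and Stavropoulos, a learner must match, up to $\epsilon$, the error of the best concept whose input is perturbed by Gaussian noise of scale $\sigma$. Their algorithms use two properties of a concept: its intrinsic dimension $k$ and its Gaussian surface area $\Gamma$. We ask how much each property helps, and we answer this for arbitrary distributions on the unit ball.

Surface area hardly helps. Every concept can be simulated exactly by one with $\Gamma\le1$, at the cost of one dimension and a 10% change in $\sigma$. Dimension acts as the blocklength of a Gaussian channel. For fixed $\epsilon$, the logarithm of the sample complexity of $k$-dimensional concepts equals the capacity $\frac k2\ln(1+\frac1{k\sigma^2})$ plus the dispersion term of channel coding, up to $O(\ln\frac1\sigma)$.

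Computation follows a different law. We learn all $k$-dimensional concepts in time $\mathrm{poly}(d,1/\epsilon)\,e^{O(\Lambda)}$, where $\Lambda=\min\{\sqrt{k+\ln(1/\epsilon)}/\sigma,\ 1/\sigma^2\}$. The original bound was $\mathrm{poly}(d)\,k^{\tilde O(\Gamma^4/(\epsilon^4\sigma^2))}$. Among statistical query algorithms our exponent is optimal in $k$, $\sigma$ and $\epsilon$ simultaneously, and so is our trade-off between samples and time.

## 1 Introduction

Agnostic learning is computationally hard for most natural concept classes, and positive results usually restrict the distribution of the examples. Chandrasekaran, Klivans, Kontonis, Meka and Stavropoulos [CKKMS24] proposed weakening the competitor instead. The learner sees clean inputs, while the competing concept sees noisy ones.

**The Smoothed Model.** For a distribution $D$ on $\mathbb R^d\times\{\pm1\}$ and a Borel function $f:\mathbb R^d\to\{\pm1\}$, let
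$$\mathrm{err}_\sigma(f)=\Pr_{(x,y)\sim D,\ z\sim\mathcal N(0,I)}[f(x+\sigma z)\ne y].$$

**Definition 1.1 (Smoothed learning [CKKMS24]).** An algorithm learns a class $\mathcal F$ at noise $\sigma$ and accuracy $\epsilon$ if, with probability at least $2/3$, it outputs $h$ with $\Pr_D[h(x)\ne y]\le\mathrm{opt}_\sigma+\epsilon$. Here $\mathrm{opt}_\sigma=\inf_{f\in\mathcal F}\mathrm{err}_\sigma(f)$.

Unless we say otherwise, the algorithm must succeed for every $D$ whose $x$-marginal is supported on the unit ball $\mathbb B$.

**Dimension and Surface Area.** The following classes are the main objects of the theory.

**Definition 1.2.** For $k\le d$, the class $\mathcal H(k)$ consists of the concepts $x\mapsto g(Ux)$, where $U\in\mathbb R^{k\times d}$ has orthonormal rows and $g$ is Borel. The class $\mathcal F(k,\Gamma)$ consists of those $f\in\mathcal H(k)$ for which every function $x\mapsto f(rx+t)$, with $r>0$ and $t\in\mathbb R^d$, has Gaussian surface area at most $\Gamma$.

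On the unit ball, [CKKMS24] learn $\mathcal F(k,\Gamma)$ from $N=k^{\tilde O(\Gamma^4/(\epsilon^4\sigma^2))}$ samples in time $\mathrm{poly}(d,N)$. This suggests that $\Gamma$ is the important parameter. Koehler and Wu [KW25] learn all of $\mathcal H(k)$ under sub-Gaussian marginals with complexity $d^{\tilde O(k/\sigma^2)\log(1/\epsilon)}$, which suggests that $k$ is. Upper bounds alone cannot decide the matter.

> *How many samples, and how much computation, does a smoothed learner actually save from a bound on the surface area or on the dimension?*

### 1.1 Our Results

We write $\Gamma_0=1/\sqrt{2\pi}$ for the surface area of a halfspace through the origin, and $\Phi$ for the standard normal distribution function. The results involve the quantities
$$\mathsf C=\frac k2\ln\Big(1+\frac1{k\sigma^2}\Big),\qquad \mathsf V=\frac k2\Big(1-\Big(1+\frac1{k\sigma^2}\Big)^{-2}\Big),$$
$$L=\ln\frac1\epsilon,\qquad \kappa=\min\Big\{k+L,\frac1{\sigma^2}\Big\},\qquad \Lambda=\frac{\sqrt\kappa}\sigma .$$

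#### 1.1.1 Main Results: The Complexity of Smoothed Learning

Our first result holds for any marginal. It says that a surface area bound just above that of a halfspace already permits every possible behavior.

**Theorem 1.3 (Exact simulation).** Let $\sigma>0$, $\Gamma>\Gamma_0$ and $\tilde\sigma=\sigma/\sqrt{1-\Gamma_0^2/\Gamma^2}$. For every $f\in\mathcal H(k)$ on $\mathbb R^d$ there is $F\in\mathcal F(k+1,\Gamma)$ on $\mathbb R^{d+1}$ such that
$$\mathbf E_z\,F((x,0)+\sigma z)=\mathbf E_z\,f(x+\tilde\sigma z)\qquad\text{for all }x\in\mathbb R^d.$$
Hence a learner for $\mathcal F(k+1,\Gamma)$ at noise $\sigma$, run on examples with a zero appended, learns $\mathcal H(k)$ at noise $\tilde\sigma$.

For $\Gamma=1$ we have $\tilde\sigma<1.1\sigma$. The next theorem shows that even this small loss is absent from the leading term of the sample complexity.

**Theorem 1.4 (Sample complexity).** Fix $\epsilon\in(0,1/2)$, and let $\sigma\le1/2$ and $d\ge k$. Let $N(\mathcal F)\ge1$ be the least number of samples with which $\mathcal F$ can be learned. Then
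$$\ln N(\mathcal H(k))=\mathsf C+\sqrt{\mathsf V}\,\Phi^{-1}(1-2\epsilon)\pm O_\epsilon\big(\ln\tfrac1\sigma\big).$$
Moreover, for $k\ge2$ and every fixed $\Gamma>\Gamma_0$,
$$\ln N(\mathcal F(k,\Gamma))=\mathsf C\pm O_{\epsilon,\Gamma}\big(\sqrt{\mathsf C}+\ln\tfrac1\sigma\big).$$

The first expression is the normal approximation of Polyanskiy, Poor and Verdú [PPV10] to the log-size of an optimal Gaussian channel code, with blocklength $k$, signal-to-noise ratio $1/(k\sigma^2)$ and error probability $1-2\epsilon$. Our error terms are uniform in $k$ and $d$. They are $o(\mathsf C)$ whenever $k$ and $1/\sigma$ both grow. For bounded $k$ the theorem says only that $\mathrm{poly}(1/\sigma)$ samples suffice.

We turn to running time.

**Theorem 1.5 (Algorithm).** Let $\epsilon\le1/4$, $\sigma\le1/2$ and $\kappa\le s\le\Lambda$. The class $\mathcal H(k)$ can be learned with
$$e^{\mathsf C+O(s)}\,\mathrm{poly}\big(\tfrac1{\sigma\epsilon}\big)\ \text{ samples, in time }\ \mathrm{poly}\big(d,\tfrac1\epsilon\big)\,e^{O(\Lambda^2/s)}.$$
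The same time bound is attained using only statistical queries of tolerance $e^{-\mathsf C/2-O(s)}\mathrm{poly}(\epsilon)$.

At $s=\Lambda$ the time is $\mathrm{poly}(d,1/\epsilon)e^{O(\Lambda)}$. For fixed $\sigma$ this is polynomial in $1/\epsilon$, whereas the bounds quoted above are exponential in $1/\epsilon$ or contain the factor $d^{\log(1/\epsilon)}$. Taking $k=d$ shows that the class of *all* Borel concepts is learnable in time $\mathrm{poly}(d,1/\epsilon)$ once $\sigma=\Omega(1/\sqrt{\log d})$. By Theorem 1.4 this threshold is sharp.

**Theorem 1.6 (SQ lower bound).** There is an absolute constant $c>0$ such that the following holds. Let $\epsilon\le1/200$, $\kappa\le s\le c\Lambda$ and $d\ge\Lambda^2/s$. Every statistical query (SQ) learner for $\mathcal H(k)$ with tolerance $e^{-s}$ makes at least $e^{c\Lambda^2/s}$ queries. The same holds for $\mathcal F(k,\Gamma)$ when $k\ge2$ and $\Gamma>\Gamma_0$, with $c$ depending on $\Gamma$.

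The last two theorems match for $\mathsf C+\kappa\le s\le c\Lambda$. In that range the optimal trade-off is
$$\ln(1/\text{tolerance})\cdot\ln(\text{queries})=\Theta\big((k+L)/\sigma^2\big).$$

**Corollary 1.7 (Optimal SQ complexity).** Let $\epsilon\le1/200$, $\sigma\le1/2$ and $d\ge\max\{k,\sigma^{-2}\}$. The SQ complexity of learning $\mathcal H(k)$ is $e^{\Theta(\Lambda+L)}$. The same holds for $\mathcal F(k,\Gamma)$ for all $k\ge2$ and $\Gamma\ge1/2$. The implied constants are absolute.

The table summarizes the picture for fixed small $\epsilon$, any fixed $\Gamma\ge1/2$, and $\sigma\to0$.

| | $1\ll k\ll\sigma^{-2}$ | $k\gg\sigma^{-2}$ |
|---|---|---|
| ln(sample complexity) | $(1+o(1))\frac k2\ln\frac1{k\sigma^2}$ | $(1+o(1))\frac1{2\sigma^2}$ |
| ln(SQ complexity) | $\Theta(\sqrt k/\sigma)$ | $\Theta(1/\sigma^2)$ |

The earlier lower bounds in this model concern inputs of norm about $\sqrt d$. They cover parities on the hypercube [CKKMS24] and halfspaces under the Gaussian [DK26]. For a single halfspace with a margin or a sigmoidal transfer function, [BS00] and [SSS11] give algorithms at the two ends of a trade-off between samples and time. Shalev-Shwartz, Shamir and Tromer [SST12] asked for natural problems in which such a trade-off is provably necessary. Theorems 1.5 and 1.6 provide one in the SQ model.

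#### 1.1.2 Applications

**Agnostic Learning with Margin.** The $\gamma$-margin error of $f$ is $\Pr_D[\exists u:\|u\|\le\gamma,\ f(x+u)\ne y]$. A margin learner must match the least such error up to $\epsilon$. For classes of bounded surface area, [CKKMS24] achieve this in time $\mathrm{poly}(d)\,k^{\mathrm{poly}(k/(\epsilon\gamma))}$.

**Corollary 1.8.** For $\gamma\le1$ and $\epsilon\le1/10$, the class $\mathcal H(k)$ is agnostically learnable with margin $\gamma$ in time $\mathrm{poly}(d)\,e^{O((k+L)/\gamma)}$. If $k$ and $1/\gamma$ exceed an absolute constant and $d\ge k/\gamma$, the SQ complexity of this task is $e^{\Omega(k/\gamma)}$.

**Sub-Gaussian Marginals.** The first open question of [CKKMS24] is whether the exponential dependence on $k$ can be removed from their sub-Gaussian bound $d^{\mathrm{poly}(k\Gamma/(\sigma\epsilon))}$. Their own lower bound leaves this open because its surface area parameter grows with $k$. For SQ algorithms the answer is no.

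**Corollary 1.9.** For $k\ge2$, $d\ge k^2$, $\epsilon<1/100$ and some $\sigma=\Theta(1/\sqrt{\log k})$, learning $\mathcal F(k+1,1/2)$ under sub-Gaussian marginals on $\mathbb R^{d+1}$ has SQ complexity $d^{\Omega(k)}$.

### 1.2 Technical Overview

**Flattening a Concept.** A Lipschitz graph has small Gaussian surface area at every location and scale. Place the data on a hyperplane and let the decision boundary be a graph over it. The vertical noise then converts the height of the graph into the probability of a positive label. The required height is $\sigma\Phi^{-1}$ of a Gaussian average, and such functions are known to be Lipschitz [BL96, SYL+19].

**Concepts as Decoders.** The competitor receives $Ux+\sigma z$, which is the output of a Gaussian channel. If the examples are randomly labeled codewords, it can decode, while the learner has to memorize. Shannon's random coding argument therefore gives the lower bound. The upper bound adapts the truncation argument from channel resolvability [HV93]; see [GGNP20] for related bounds on smoothed empirical measures. We train and predict with the same truncated channel. The truncation error is then paid only once, which is why the second-order terms agree.

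**Random Features in Place of Polynomials.** The Gaussian density is close in $L_1$ to a function of bandwidth $O(\sqrt{k+L})$. A smoothed concept is thus close to a mixture of plane waves of frequency $O(\sqrt{k+L}/\sigma)$. Band-limited approximation also appears in [KW25], and our kernel is built by squaring, as in [DKN10]. We represent every plane wave using random Fourier features [RR07] drawn from $\mathcal N(0,sI)$. The weights then have $\ell_1$ norm $e^{O(s)}$, which controls the sample size, and second moment $e^{O(s+\Lambda^2/s)}$, which controls the time.

**Hiding the Label in a Code.** The SQ lower bound plants a distribution in a random subspace, following [DKS17], and uses periodic signals, as in [SVWX17]. Each of $k$ hidden coordinates carries one noisy bit, and the label names the coset of a linear code that contains these bits. The two cosets are far apart, so the label survives smoothing. The dual code has large distance, so every informative frequency involves $\Omega(k)$ coordinates. Repetition and error correction were used for hardness of robust classification in [BLPR19, DNV19].

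## 2 Preliminaries and Notation

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $z$ for a standard Gaussian vector, and $\varphi$ for its density. Let $T_\sigma f(x)=\mathbf E f(x+\sigma z)$, so that
$$2\,\mathrm{err}_\sigma(f)=1-\mathbf E[y\,T_\sigma f(x)]=\mathbf E|y-T_\sigma f(x)|.$$
Put $R=1/\sigma$. Every $f\in\mathcal H(k)$ can be written as $f(x)=g(RUx)$, and then
$$T_\sigma f(x)=(g*\varphi)(RUx),\qquad\text{with }\|RUx\|\le R\text{ on }\mathbb B.\tag{1}$$
We use the elementary inequalities $\ln R\le\mathsf C\le\Lambda/2$ and $\mathsf V\le\min\{k,2\mathsf C\}\le R^2$.

**Surface Area.** Let $A=f^{-1}(1)$ and let $A^\delta$ be its $\delta$-neighborhood. The Gaussian surface area of $f$ is $\liminf_{\delta\to0}\Pr[z\in A^\delta\setminus A]/\delta$.

**Statistical Queries.** An SQ algorithm [Kea98] with tolerance $\tau$ submits functions $q(x,y)\in[-1,1]$ and receives $\mathbf E_D\,q$ up to an adversarial error of at most $\tau$. The SQ complexity of a task is the infimum of $\max\{Q,1/\tau\}$ over algorithms that solve it with $Q$ queries. Running times count operations on real numbers.

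**Fact 2.1 (Rounding [KKMS08]).** For a real function $p$ and $\theta$ uniform in $[-1,1]$, the classifier $\mathrm{sign}(p-\theta)$ has expected error at most $\frac12\mathbf E|y-p(x)|$. Hence $O(1/\zeta^2)$ fresh samples find, with probability $0.95$, a threshold with error at most $\frac12\mathbf E|y-p(x)|+\zeta$. So do $O(1/\zeta)$ queries of tolerance $\Theta(\zeta)$.

## 3 Removing the Surface Area Bound

Throughout, $\eta=\sqrt{\Gamma^2/\Gamma_0^2-1}>0$.

**Lemma 3.1 (Lipschitz graphs).** Let $G:\mathbb R^d\to\mathbb R$ be $\eta$-Lipschitz and depend only on a $k$-dimensional projection. Define $F(x,v)=1$ if $v\le G(x)$, and $F(x,v)=-1$ otherwise. Then $F\in\mathcal F(k+1,\Gamma)$.

*Proof.* The function $v-G(x)$ is $\sqrt{1+\eta^2}$-Lipschitz. So every point of $A^\delta\setminus A$ satisfies $0<v-G(x)\le\delta\sqrt{1+\eta^2}$. For each fixed $x$, this interval of values of $v$ has Gaussian measure at most $\delta\sqrt{1+\eta^2}\,\Gamma_0=\delta\Gamma$. Translates and dilates of an $\eta$-Lipschitz graph are again $\eta$-Lipschitz graphs, so the same bound holds for them. ∎

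We need the following consequence of the Neyman–Pearson lemma.

**Fact 3.2 ([BL96]; [SYL+19, Lemma 2]).** If neither $A\subset\mathbb R^d$ nor its complement is null, then $x\mapsto\rho\,\Phi^{-1}(\Pr[x+\rho z\in A])$ is $1$-Lipschitz for every $\rho>0$.

*Proof of Theorem 1.3.* If $f$ is constant almost everywhere, take $F$ constant. Otherwise set
$$G(x)=\sigma\,\Phi^{-1}\big(\Pr[f(x+(\sigma/\eta)z)=1]\big).$$
This function depends only on $Ux$, and it is $\eta$-Lipschitz by Fact 3.2. Let $F$ be as in Lemma 3.1. Integrating first over the last coordinate of the noise gives
$$\Pr[F((x,0)+\sigma z)=1]=\mathbf E\,\Phi\big(G(x+\sigma z')/\sigma\big)=\Pr[f(x+\sigma z'+(\sigma/\eta)z'')=1],$$
where $z',z''$ are independent standard Gaussians in $\mathbb R^d$. Finally, $\sigma^2+\sigma^2/\eta^2=\tilde\sigma^2$. ∎

## 4 Sample Complexity under Bounded Marginals

In this section we prove Theorem 1.4. Implied constants may depend on $\epsilon$, and on $\Gamma$ where it appears. Set
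$$\zeta=\sigma\cdot2\epsilon(1-2\epsilon)/100,\qquad P=R^2/k.$$
Let $\bar\varphi$ be the density of $\mathcal N(0,(1+P)I_k)$. The *information density* is
$$\iota(u,w)=\ln\frac{\varphi(w-u)}{\bar\varphi(w)}=\mathsf C+\frac{\|w\|^2}{2(1+P)}-\frac{\|w-u\|^2}2.\tag{2}$$
Let $S=\{u\in\mathbb R^k:R-\sigma\le\|u\|\le R\}$. The following estimate is proved in Appendix A.

**Lemma 4.1.** There are numbers $t_+$ and $t_-$, each equal to $\mathsf C+\sqrt{\mathsf V}\,\Phi^{-1}(1-2\epsilon)\pm O(1)$, such that:

1. $\Pr[\iota(u,u+z)>t_+]\le2\epsilon-20\zeta$ whenever $\|u\|\le R$.
2. $\Pr[\iota(u,u+z)>t_-]\ge2\epsilon+20\zeta$ whenever $u\in S$.

Also, for $u\in S$, the variable $\iota(u,u+z)$ has mean at least $\mathsf C-1$ and variance at most $\mathsf V$.

### 4.1 The Upper Bound

Fix $f(x)=g^*(RUx)$ with $\mathbf E[y\,T_\sigma f(x)]\ge1-2\,\mathrm{opt}_\sigma-\zeta$. We first reduce the unknown subspace to a finite list.

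**Lemma 4.2.** Without knowing $D$ or $U$, one can sample a family $\mathcal M$ of maps from $\mathbb B$ to the ball of radius $R$ in $\mathbb R^k$ such that $\ln|\mathcal M|\le\mathrm{poly}(k,1/\zeta)$ and, with probability $0.9$, some $\Psi\in\mathcal M$ has $\mathbf E_D\|\Psi(x)-RUx\|\le\zeta$.

*Proof.* Let $\mathbf A\in\mathbb R^{m\times d}$ have independent $\mathcal N(0,1/m)$ entries, where $m=\lceil120(k+1)R^2/\zeta^2\rceil$. Put $W^*=U\mathbf A^\top$. The quantities
$$\mathbf E_D\|W^*\mathbf Ax-Ux\|^2,\qquad\|W^*\|_F^2,\qquad\mathbf E_D\|\mathbf Ax\|^2$$
have expectations over $\mathbf A$ of at most $(k+1)/m$, $k$ and $1$. With probability $0.9$, none exceeds $30$ times its bound.

Take a $\zeta/(11R)$-net of the Frobenius ball of radius $\sqrt{30k}$ in $\mathbb R^{k\times m}$, of log-size $O(km\ln(kR/\zeta))$. For each $W$ in the net, let $\Psi_W(x)$ be the projection of $RW\mathbf Ax$ onto the ball of radius $R$. This projection does not increase the distance to $RUx$. For the net point nearest to $W^*$, the expected distance is therefore at most $R\sqrt{30(k+1)/m}+\sqrt{30}\,\zeta/11\le\zeta$. ∎

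Let $M=e^{t_+}$ and define the truncated channel
$$K_u(w)=\min\{\varphi(w-u),\ M\bar\varphi(w)\}.$$
By Lemma 4.1, $\|\varphi(\cdot-u)-K_u\|_1\le2\epsilon-20\zeta$ for $\|u\|\le R$.

The learner draws $N$ examples. It chooses $\Psi\in\mathcal M$ and $g:\mathbb R^k\to[-1,1]$ to maximize the empirical mean of $y\,p_{\Psi,g}(x)$, where
$$p_{\Psi,g}(x)=\int g\,K_{\Psi(x)}\in[-1,1].$$
For each $\Psi$ the maximum is attained at $g=\mathrm{sign}\sum_iy_iK_{\Psi(x_i)}$. The learner then rounds the chosen function $p$ using Fact 2.1.

For a fixed $\Psi$, the empirical and true means differ, simultaneously for all $g$, by at most
$$X=\Big\|\frac1N\sum_iy_iK_{\Psi(x_i)}-\mathbf E\,yK_{\Psi(x)}\Big\|_1.$$
We have $K_u(w)^2\le M\bar\varphi(w)\varphi(w-u)$. Bounding the variance at each $w$ and applying Cauchy–Schwarz gives
$$\mathbf EX\le\sqrt{M/N}\int\sqrt{\bar\varphi(w)\ \mathbf E_D\,\varphi(w-\Psi(x))}\ dw\le\sqrt{M/N}.$$
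Changing one example changes $X$ by at most $2/N$. By McDiarmid's inequality, $\Pr[X>\sqrt{M/N}+\zeta]\le e^{-N\zeta^2/2}$. Thus $N=O((M+\ln(2|\mathcal M|))/\zeta^2)$ samples make $X\le2\zeta$ for all $\Psi\in\mathcal M$, with probability $0.95$.

Compare $p$ with $p_{\Psi,g^*}$, where $\Psi$ is the map from Lemma 4.2. By (1) and the inequality $\|\varphi(\cdot-u)-\varphi(\cdot-u')\|_1\le\|u-u'\|$,
$$\mathbf E[y\,p(x)]\ \ge\ \mathbf E[y\,T_\sigma f(x)]-\zeta-(2\epsilon-20\zeta)-4\zeta\ \ge\ 1-2(\mathrm{opt}_\sigma+\epsilon)+14\zeta.$$
Rounding gives error at most $\mathrm{opt}_\sigma+\epsilon$, with overall probability at least $0.8$.

Since $\mathsf V\le2\mathsf C$, we have $t_+\ge-O(1)$. So for $k\le R^4$ the logarithm of the total sample size is at most $t_++O(\ln R)$.

For $k>R^4$, learn the larger class $\mathcal H(d)$ using the single map $\Psi(x)=Rx$. Every dimension above $R^4$ has $\mathsf C=R^2/2-O(1)$ and $\mathsf V=R^2-O(1)$, so this changes $t_+$ by $O(1)$.

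The upper bound for $\mathcal F(k,\Gamma)\subset\mathcal H(k)$ follows from $\mathsf V\le2\mathsf C$.

### 4.2 The Lower Bounds

**A Random Code.** By Stirling's formula, the density of the $\chi_k$ distribution on $[\sqrt k-\frac14,\sqrt k]$ is at least an absolute constant $c_0$. Hence $\mathcal N(0,PI_k)$ gives the shell $S$ mass at least $c_0\sigma^2$. Let $\mu$ be this Gaussian conditioned on $S$. For every $w$ we have $\mathbf E_{u\sim\mathcal N(0,PI)}\,e^{\iota(u,w)}=1$, and therefore
$$\Pr_{u\sim\mu}[\iota(u,w)>t]\le e^{-t}/(c_0\sigma^2).$$

Given a threshold $t$, draw $M=\lfloor c_0\sigma^2\zeta e^t\rfloor$ independent points $u_j\sim\mu$ with independent uniform labels $y_j$. Let $D$ be uniform on the pairs $(\sigma u_j,y_j)$, with the points padded by zeros. Put $E_j=\{w:\iota(u_j,w)>t\}$. By a union bound, for each $j$,
$$\Pr[u_j+z\in E_i\text{ for some }i\ne j]\le\zeta.\tag{3}$$

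**Lemma 4.3.** Suppose that a class $\mathcal F$ satisfies $\mathbf E[\mathrm{opt}_\sigma]\le\frac12-\epsilon-9\zeta$ for this random $D$, or that $M=0$. Then $\ln N(\mathcal F)\ge t-O(\ln R)$.

*Proof.* If $M<\zeta^{-2}$, then $t\le O(\ln R)$ and there is nothing to prove. Otherwise consider a learner that uses at most $\zeta M$ samples.

Changing one pair $(u_j,y_j)$ changes $\mathrm{opt}_\sigma$ by at most $1/M$. So $\mathrm{opt}_\sigma\le\frac12-\epsilon-8\zeta$, except with probability $e^{-2\zeta^2M}\le e^{-2}$.

Now condition on all the points, the labeled sample and the learner's coins. At least $(1-\zeta)M$ labels remain independent and uniform. By Hoeffding's inequality the learner's error is at least $\frac12-2\zeta$, except with probability $e^{-2}$.

The learner thus succeeds with probability at most $2e^{-2}<2/3$ on average over $D$. Hence $N(\mathcal F)>\zeta M$. ∎

**The Class $\mathcal H(k)$.** Take $t=t_-$. Define $f(\sigma w)=y_j$ if $w$ lies in $E_j$ and in no other $E_i$. Elsewhere let $f$ equal one independent uniform sign.

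By Lemma 4.1 and (3), the point $u_j+z$ lies only in $E_j$ with probability at least $2\epsilon+19\zeta$, and then $f$ is correct. In all other cases the prediction is independent of $y_j$. So $\mathbf E\,\mathrm{err}_\sigma(f)\le\frac12(1-2\epsilon-19\zeta)$, and Lemma 4.3 gives the first lower bound.

**The Class $\mathcal F(k+1,\Gamma)$.** Take $t=\mathsf C-2J\sqrt{\mathsf C}$, where $J\ge1$ is a large constant depending on $\epsilon$ and $\Gamma$. We may assume $t\ge0$, since otherwise $\ln N\ge t$ is trivial. Let $a=P/(1+P)$. Completing the square in (2) gives
$$\iota(u,w)=\mathsf C+\frac{\|u\|^2}{2P}-\frac a2\,\|w-u/a\|^2.$$
So $E_j$ is a ball whose radius $r_j$ satisfies $ar_j^2\le2\mathsf C+k$. Since $a\le1$ and $ak\le k\ln(1+P)=2\mathsf C$, the gradient of $\iota(u_j,\cdot)$ on $E_j$ has norm at most $ar_j\le2\sqrt{\mathsf C}$.

Let $b_j(w)$ be the distance from $w$ to the complement of $E_j$. The gradient bound shows that $b_j(w)\ge J/2$ whenever $\iota(u_j,w)\ge\mathsf C-J\sqrt{\mathsf C}$. By Lemma 4.1 and Chebyshev's inequality, $w=u_j+z$ violates this condition with probability at most $2\mathsf C/(J\sqrt{\mathsf C}-1)^2\le8/J^2$. Define
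$$G(w)=\frac\eta2\Big(\max_{j:\,y_j=1}b_j(w)-\max_{j:\,y_j=-1}b_j(w)\Big),$$
where an empty maximum is zero. The function $x\mapsto\sigma G(x/\sigma)$ is $\eta$-Lipschitz, so by Lemma 3.1 it defines a concept $F\in\mathcal F(k+1,\Gamma)$.

By (3), we have $y_jG(u_j+z)\ge\eta J/4$ except with probability $\zeta+8/J^2$. When this holds, the noise in the last coordinate causes an error with probability at most $\Phi(-\eta J/4)$. Therefore
$$\mathbf E\,\mathrm{err}_\sigma(F)\le\zeta+8/J^2+\Phi(-\eta J/4).$$
Since $10\zeta\le(\frac12-\epsilon)/10$, this is at most $\frac12-\epsilon-9\zeta$ for large $J$. Lemma 4.3 gives $\ln N(\mathcal F(k+1,\Gamma))\ge\mathsf C-O(\sqrt{\mathsf C}+\ln R)$. Replacing $k$ by $k+1$ increases $\mathsf C$ by at most $\frac12\ln(1+R^2)$. This completes the proof of Theorem 1.4. ∎

## 5 Efficient Algorithms under Bounded Marginals

### 5.1 Approximation by Random Features

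**Proposition 5.1.** Under the assumptions of Theorem 1.5, there are explicit random features $\chi_\omega:\mathbb B\to[-1,1]$ and numbers $B,W\ge1$, with $B^2\le e^{\mathsf C+O(s)}/\epsilon^2$ and $W\le B^2e^{O(\Lambda^2/s)}$, that have the following property. For every $f\in\mathcal H(k)$ there is a weight function $a(\omega)$ such that
$$\sup_{x\in\mathbb B}\big|\mathbf E_\omega[a(\omega)\chi_\omega(x)]-T_\sigma f(x)\big|\le\epsilon/4,\qquad\mathbf E|a|\le B,\qquad\mathbf Ea^2\le W.$$

The main step is the following lemma.

**Lemma 5.2 (Band-limited approximation).** Suppose $k+L\le R^2$, and let $\rho=\sqrt k+2\sqrt{\ln(12/\epsilon)}$. For every Borel $g:\mathbb R^k\to[-1,1]$ there is a complex function $m$, supported in $\{\|\xi\|\le\rho\}$ and with $\|m\|_1^2\le e^{\mathsf C+O(k)}$, such that
$$\Big|(g*\varphi)(u)-\int m(\xi)e^{i\xi\cdot u}d\xi\Big|\le\epsilon/4\qquad\text{for all }\|u\|\le R.$$

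*Proof.* Gaussian concentration gives $\Pr[\|z\|>\rho]\le\beta:=(\epsilon/12)^2$. Let $g_0$ equal $g$ on the ball of radius $R+\rho$ and vanish outside it. Then $|((g-g_0)*\varphi)(u)|\le\beta$ for $\|u\|\le R$.

We use the unitary Fourier transform. Let $\psi=\sqrt\varphi$. Then $\hat\psi>0$, and $\hat\psi^2$ is the density of $\mathcal N(0,I/4)$. Define $\psi_0$ by restricting $\hat\psi$ to the ball of radius $\rho/2$, and set $\varphi_0=\psi_0^2$. By Plancherel's theorem $\|\psi-\psi_0\|_2^2\le\beta$, so
$$\|\varphi-\varphi_0\|_1\le\|\psi-\psi_0\|_2\,\|\psi+\psi_0\|_2\le2\sqrt\beta.$$
Thus $g_0*\varphi_0$ is within $\beta+2\sqrt\beta\le\epsilon/4$ of $g*\varphi$ on the ball of radius $R$.

We have $(g_0*\varphi_0)(u)=\int m(\xi)e^{i\xi\cdot u}d\xi$ with $m=\hat g_0\hat\varphi_0$. The function $\hat\varphi_0=(2\pi)^{-k/2}\hat\psi_0*\hat\psi_0$ is supported in the ball of radius $\rho$, and $0\le\hat\varphi_0\le\hat\varphi$. A ball of radius $r$ in $\mathbb R^k$ has volume at most $(2\pi er^2/k)^{k/2}$, and $\|\varphi\|_2^2=(4\pi)^{-k/2}$. Hence
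$$\|m\|_1^2\le\|g_0\|_2^2\,\|\varphi\|_2^2\le\Big(\frac{e(R+\rho)^2}{2k}\Big)^{k/2}\le e^{\mathsf C+O(k)},$$
where the last step uses $\rho=O(\sqrt{k+L})=O(R)$. ∎

*Proof of Proposition 5.1.* There are two cases.

**Case $k+L\ge R^2$.** Here $s=\Lambda=R^2$, and we use a Gaussian density ratio, as [CKKMS24] do. Let $\omega\sim\mathcal N(0,I_d)$ and $\ell_\omega(x)=e^{R\omega\cdot x-R^2\|x\|^2/2}$. Then $T_\sigma f(x)=\mathbf E[f(\sigma\omega)\ell_\omega(x)]$, and $\mathbf E\,\ell_\omega(x)^2\le e^{R^2}$ on $\mathbb B$. Take
$$B=e^{R^2}/\epsilon,\qquad W=B^2,\qquad\chi_\omega=\min\{1,\ell_\omega/B\},\qquad a(\omega)=Bf(\sigma\omega).$$
The error at $x$ is at most $\mathbf E(\ell_\omega(x)-B)_+\le\mathbf E\,\ell_\omega(x)^2/(4B)\le\epsilon/4$.

**Case $k+L<R^2$.** Apply Lemma 5.2 to (1) and take real parts. On $\mathbb B$, the function $T_\sigma f$ is within $\epsilon/4$ of
$$\int|m(\xi)|\cos(v_\xi\cdot x+\theta_\xi)\,d\xi,\tag{4}$$
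where $\theta_\xi=\arg m(\xi)$ and $v_\xi=RU^\top\xi$. Note that $\|v_\xi\|\le R\rho=O(\Lambda)$.

Let $\omega=(w,b)$, with $w\sim\mathcal N(0,sI_d)$ and $b$ uniform in $[0,2\pi)$. Define
$$\chi_\omega(x)=e^{s(\|x\|^2-1)/2}\cos(w\cdot x+b).$$
Let $r_v(w)=e^{v\cdot w/s-\|v\|^2/(2s)}$ be the density of $\mathcal N(v,sI)$ relative to $\mathcal N(0,sI)$. Then
$$\mathbf E_w[r_v(w)\cos(w\cdot x+\theta)]=e^{-s\|x\|^2/2}\cos(v\cdot x+\theta).$$
Also $2\,\mathbf E_b[\cos(b-\theta)\cos(w\cdot x+b)]=\cos(w\cdot x+\theta)$. So (4) equals $\mathbf E[a(\omega)\chi_\omega(x)]$ for
$$a(w,b)=2e^{s/2}\int|m(\xi)|\,r_{v_\xi}(w)\cos(b-\theta_\xi)\,d\xi.$$
We have $\mathbf Er_v=1$ and $\mathbf Er_v^2=e^{\|v\|^2/s}$. Minkowski's inequality gives $\mathbf E|a|\le2e^{s/2}\|m\|_1$ and $\mathbf Ea^2\le4e^s\|m\|_1^2\,e^{O(\Lambda^2/s)}$. Since $k\le s$, the bound on $\|m\|_1$ finishes the proof. ∎

### 5.2 Regression on the Features

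*Proof of Theorem 1.5.* Draw $n=\lceil6400W/\epsilon^2\rceil$ features and $N=O(B^2\ln(2n)/\epsilon^2)$ examples. By linear programming, minimize the empirical mean of $|y-p(x)|$ over all $p=\sum_j\alpha_j\chi_{\omega_j}$ with $\|\alpha\|_1\le20B$. Then round using Fact 2.1 with $\zeta=\epsilon/4$.

To analyze this, fix $f$ with $\mathrm{err}_\sigma(f)\le\mathrm{opt}_\sigma+\epsilon/4$, and let $p^*=\frac1n\sum_ja(\omega_j)\chi_{\omega_j}$. In expectation over the features, the coefficients of $p^*$ have $\ell_1$ norm at most $B$, and $\mathbf E_D|p^*-\mathbf E_\omega[a\chi_\omega]|$ is at most $\sqrt{W/n}\le\epsilon/80$. By Markov's inequality, with probability $0.9$ the function $p^*$ is feasible and
$$\mathbf E|y-p^*(x)|\le2\,\mathrm{err}_\sigma(f)+\epsilon/2.$$

The feasible class has Rademacher complexity $O(B\sqrt{\ln(2n)/N})$, and the loss is $1$-Lipschitz [SB14, Ch. 26]. So with probability $0.95$ the empirical minimizer has loss at most $2\,\mathrm{err}_\sigma(f)+\epsilon$. After rounding, the error is at most $\mathrm{opt}_\sigma+\epsilon$, with overall probability at least $0.8$. The resource bounds follow from Proposition 5.1 and the inequalities $\max\{\mathsf C,s,\ln R\}\le\Lambda\le\Lambda^2/s\le R^2$.

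For the SQ version, minimize the same convex loss by mirror descent. Each coordinate $\mathbf E[\mathrm{sign}(p(x)-y)\chi_{\omega_j}(x)]$ of a subgradient is one query. On an $\ell_1$ ball of radius $20B$, mirror descent reaches accuracy $\epsilon/2$ in $O(B^2\ln(2n)/\epsilon^2)$ steps when every coordinate is known to within a small multiple of $\epsilon/B$ [FGV21]. ∎

## 6 Applications and Connections with Other Models

**Learning with Margin.** We prove Corollary 1.8. The upper bound uses the reduction of [CKKMS24]. Let $\sigma=\gamma/(\sqrt k+\sqrt{2\ln(2/\epsilon)})$. Then $\Pr[\sigma\|Uz\|>\gamma]\le\epsilon/2$, so for $f\in\mathcal H(k)$ the smoothed error exceeds the $\gamma$-margin error by at most $\epsilon/2$. Apply Theorem 1.5 with accuracy $\epsilon/2$ and $s=\Lambda=O((k+L)/\gamma)$.

For the lower bound, apply Proposition B.4 with $s=c_1k/(17\gamma)$ and $n=\lfloor289s\rfloor\le d$. For small $\gamma$ we have $s\ge k$. The resulting distributions admit concepts with $\gamma$-margin error at most $0.02$, so a learner achieves $\mathbf E[y\,h(x)]\ge0.76>e^{-s}$. By Lemma B.2, it needs tolerance below $e^{-s}$ or at least $e^{n/16}$ queries. ∎

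**Sub-Gaussian Marginals.** We prove Corollary 1.9. The SQ lower bound of [CKKMS24, Appendix E] is proved using only the parities $\mathrm{sign}\prod_{i\in I}x_i$ with $|I|\le k$. It shows that learning these under the uniform distribution on $\{\pm1\}^d$, at noise a small multiple of $1/\sqrt{\log k}$ and accuracy below $1/100$, has SQ complexity $d^{\Omega(k)}$ for $d\ge k^2$. These parities lie in $\mathcal H(k)$, and appending a zero keeps the marginal sub-Gaussian. Now apply Theorem 1.3 with $\Gamma=1/2$, for which $\tilde\sigma<1.7\sigma$. ∎

## 7 Conclusion and Open Problems

On the unit ball, a fixed surface area bound $\Gamma>\Gamma_0$ changes neither the leading term of the sample complexity exponent nor the order of the SQ exponent. A dimension bound lowers the order of both exactly when $k\ll1/\sigma^2$, and it saves far more samples than time. We leave two questions.

First, our lower bounds on time apply only to SQ algorithms. Can they be derived, perhaps up to logarithmic factors in the exponent, from a standard cryptographic assumption?

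Second, Theorem 1.4 leaves room for $\Gamma$ to affect the term of order $\sqrt{\mathsf C}$. Does it, and with what coefficient?

## A Details of Section 4

*Proof of Lemma 4.1.* Fix $u$ with $\|u\|\le R$, and let $b=\Phi^{-1}(1-2\epsilon)$. By (2) and $Pk=R^2$,
$$\iota(u,u+z)=\mathsf C-\Delta+\frac{2u\cdot z-P(\|z\|^2-k)}{2(1+P)},\qquad\Delta=\frac{R^2-\|u\|^2}{2(1+P)}\ge0.$$
The mean is $\mathsf C-\Delta$ and the variance is $\mathsf V_u=\mathsf V-2\Delta/(1+P)$. For $u\in S$ we have $\Delta\le1$, which proves the last assertion of the lemma.

Put $t_u=\mathsf C-\Delta+b\sqrt{\mathsf V_u}$. We claim that for some constant $A=A(\epsilon)$,
$$\Pr[\iota>t_u+A]\le2\epsilon-20\zeta,\qquad\Pr[\iota>t_u-A]\ge2\epsilon+20\zeta.\tag{5}$$

Rotate so that all coordinates of $u$ are equal. The centered variable is then a sum of $k$ independent copies of a quadratic polynomial in one Gaussian. By hypercontractivity, the normalized third absolute moment of each summand is bounded by an absolute constant. So the Berry–Esseen error is $O(1/\sqrt k)$. Since $\mathsf V_u\le\min\{k,R^2\}$, both this error and $20\zeta$ are $O(1/\sqrt{\mathsf V_u})$.

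The approximating normal tail at $t_u$ equals $2\epsilon$. Moving the threshold by $A_1\le\sqrt{\mathsf V_u}$ changes that tail by at least $c(\epsilon)A_1/\sqrt{\mathsf V_u}$. Hence for a suitable constant $A_1=A_1(\epsilon)$, the claim holds with $A=A_1$ whenever $\mathsf V_u\ge A_1^2$. When $\mathsf V_u<A_1^2$, Chebyshev's inequality gives (5) with a larger constant, because $2\epsilon\pm20\zeta\in[\epsilon,\frac12+\epsilon]$.

Finally, $0\le\sqrt{\mathsf V}-\sqrt{\mathsf V_u}\le\sqrt{2\Delta}$. Therefore $t_u-(\mathsf C+b\sqrt{\mathsf V})$ is always at most $-\Delta+|b|\sqrt{2\Delta}\le b^2/2$. For $u\in S$ it is at least $-1-\sqrt2|b|$. Together with (5), this gives $t_+$ and $t_-$. ∎

## B SQ Lower Bound for Smoothed Agnostic Learning

### B.1 Hiding High Frequencies in a Random Subspace

**Definition B.1.** Let $1\le j\le s$. A distribution $\nu$ of $(w,y)\in\mathbb R^j\times\{\pm1\}$ is *$s$-hidden* if $\|w\|^2$ has the $\chi^2_j$ law and the density of $\nu$ relative to $\mathcal N(0,I_j)\times\mathrm{Unif}\{\pm1\}$ has the form
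$$1+\sum_{v\in\mathcal V}c_v(y)e^{iv\cdot w},\qquad|\mathcal V|\le e^{2s},\quad|c_v|\le1,\quad\|v\|^2\ge14s.$$

For $U\in\mathbb R^{j\times n}$ with orthonormal rows, let $\nu_U$ be the law of $(x,y)$ in which $(Ux,y)\sim\nu$ and the component of $x$ in $\ker U$ is an independent standard Gaussian. Let $D_U$ be obtained by replacing $x$ with $x/(2\sqrt n)$ if $\|x\|\le2\sqrt n$, and with $0$ otherwise.

The marginal of $D_U$ lies in the unit ball. Since $\|x\|^2$ has the $\chi_n^2$ law, the second case has probability at most $e^{-n/2}$. For $d>n$ we pad with zeros.

**Lemma B.2.** Let $\nu$ be $s$-hidden and $n\ge256s$. Suppose that, for every $U$, an SQ algorithm with tolerance $e^{-s}$ outputs with probability $2/3$ a hypothesis $h$ with $\mathbf E_{D_U}[y\,h(x)]>e^{-s}$. Then it makes at least $e^{n/16}$ queries.

*Proof.* Queries to $D_U$ are also queries to $\nu_U$, so we work with $\nu_U$. Let $\nu_0=\mathcal N(0,I_n)\times\mathrm{Unif}\{\pm1\}$, and let $U$ be Haar distributed. For a fixed query $q$,
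$$\mathbf E_{\nu_U}q-\mathbf E_{\nu_0}q=\sum_{v\in\mathcal V}H_v(U^\top v),\qquad H_v(\xi)=\mathbf E_{\nu_0}\big[q(x,y)c_v(y)e^{i\xi\cdot x}\big].$$

Fix $v$. The vector $U^\top v$ is uniform on the sphere of radius $\|v\|$. Let $Z$ be the subset of this sphere where $|H_v|>e^{-3s}$, and suppose that it has normalized measure $\alpha>0$. Choose unit complex numbers $\vartheta(\xi)$ with $\vartheta H_v=|H_v|$. For independent uniform $\xi,\xi'\in Z$, Cauchy–Schwarz gives
$$e^{-6s}\le\big(\mathbf E_\xi|H_v(\xi)|\big)^2\le\mathbf E_x\big|\mathbf E_\xi\,\vartheta(\xi)e^{i\xi\cdot x}\big|^2\le\mathbf E_{\xi,\xi'}\,e^{-\|\xi-\xi'\|^2/2}.$$
The last integrand is at most $e^{-7s}$ unless $\xi\cdot\xi'>\|v\|^2/2$. For fixed $\xi$, that spherical cap has measure at most $e^{-n/8}$. Hence $e^{-6s}\le e^{-7s}+e^{-n/8}/\alpha$, which gives $\alpha\le2e^{6s-n/8}$. By a union bound over $\mathcal V$,
$$\Pr_U\big[|\mathbf E_{\nu_U}q-\mathbf E_{\nu_0}q|>e^{-s}\big]\le2e^{8s-n/8}.$$

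Let the oracle answer $\mathbf E_{\nu_0}q$ whenever this is allowed. Fix the algorithm's coins, and consider the $Q$ queries and the hypothesis $h$ that result from these answers. Regard $y\,h(x)$ as one more query; its mean under $\nu_0$ is zero. If all $Q+1$ answers are allowed for $U$, the algorithm fails. Averaging over the coins gives $(Q+1)\cdot2e^{8s-n/8}\ge2/3$. Since $n\ge256s\ge256$, it follows that $Q\ge e^{n/16}$. ∎

### B.2 A Hidden Distribution with a Large Margin

**Lemma B.3.** For every $k$ there are a subspace $\mathcal C\subset\mathbb F_2^k$ and a vector $\mathbf e$ such that every nonzero word of $\mathcal C^\perp$ has weight above $k/1000$, and $\mathbf e$ has distance above $0.4k$ from $\mathcal C$.

*Proof.* This is the Gilbert–Varshamov argument. Let $\mathcal C^\perp$ be a maximal subspace with the stated weight property. By maximality, the Hamming balls of radius $k/1000$ around its words cover $\mathbb F_2^k$. So $|\mathcal C|\le2^{H(0.001)k}\le2^{0.012k}$, where $H$ is the binary entropy. Since $H(0.4)<0.971$, the balls of radius $0.4k$ around $\mathcal C$ do not cover $\mathbb F_2^k$. ∎

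**Proposition B.4.** There are absolute constants $k_0$ and $c_1\in(0,1/17)$ such that the following holds for $k_0\le k\le s$ and $n\ge256s$. There is an $s$-hidden distribution on $\mathbb R^k\times\{\pm1\}$ for which every $D_U$ admits a concept in $\mathcal H(k)$ with $\gamma$-margin error at most $0.02$, where $\gamma=c_1k/\sqrt{sn}$.

*Proof.* For $t\sim\mathcal N(0,1)$, the law of $\lambda t$ modulo $2\pi$ tends to the uniform law as $\lambda\to\infty$. Also $\frac1{2\pi}\int_0^\pi(1+\sin t)\,dt=\frac12+\frac1\pi>0.81$. So there are absolute constants $\theta_0\in(0,1)$ and $\lambda_0\ge\sqrt{14000}$ such that
$$\mathbf E\big[(1+\sin\lambda t)\,\mathbf 1\{\sin\lambda t>\theta_0\}\big]\ge0.81\qquad\text{for all }\lambda\ge\lambda_0.\tag{6}$$

Set $\lambda=\lambda_0\sqrt{s/k}$. Draw $y$ uniformly. Draw a word $\mathbf c$ uniformly from $\mathcal C$ if $y=1$, and from $\mathcal C+\mathbf e$ if $y=-1$. Then draw the coordinates $w_i$ independently, with densities $\varphi(t)(1+(-1)^{\mathbf c_i}\sin\lambda t)$.

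*This distribution is $s$-hidden.* The perturbation is odd, so the $|w_i|$ are independent half-normal variables. Averaging over $\mathbf c$ shows that the relative density is
$$\sum_{\mathbf a\in\mathcal C^\perp}y^{\mathbf a\cdot\mathbf e}\prod_{i:\,\mathbf a_i=1}\sin\lambda w_i.$$
The word $\mathbf a=0$ contributes $1$. The other words contribute at most $3^k\le e^{2s}$ distinct frequencies in $\lambda\{0,\pm1\}^k$, with coefficients of modulus at most $1$. Each frequency has squared norm at least $\lambda^2k/1000\ge14s$.

*The label has a margin.* Let $\mathbf b(w)\in\mathbb F_2^k$ record which of the numbers $\sin\lambda w_i$ are negative. Define $g(w)=1$ if $\mathbf b(w)$ is within distance $0.2k$ of $\mathcal C$, and $g(w)=-1$ otherwise.

Call coordinate $i$ good if $(-1)^{\mathbf c_i}\sin\lambda w_i>\theta_0$. By (6) and Hoeffding's inequality, for $k\ge k_0$ at most $0.195k$ coordinates are bad, with probability $0.99$. A perturbation $u$ with $\|u\|\le r:=\theta_0\sqrt k/(15\lambda)$ moves at most $k/225$ coordinates by $\theta_0/\lambda$ or more. So $\mathbf b(w+u)$ is within distance $0.2k$ of $\mathbf c$. The two cosets are more than $0.4k$ apart, and hence $g(w+u)=y$ for every such $u$.

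After rescaling, the concept $x\mapsto g(2\sqrt n\,Ux)$ has margin $r/(2\sqrt n)=c_1k/\sqrt{sn}$, where $c_1=\theta_0/(30\lambda_0)$. It fails with probability at most $0.01+e^{-n/2}\le0.02$. ∎

### B.3 Proofs of Theorem 1.6 and Corollary 1.7

*Proof of Theorem 1.6.* For $c<1$, the condition $\kappa\le c\Lambda$ forces $\kappa=k+L$. In particular $s\ge k$ and $e^{-s}\le\epsilon$.

In each of two cases we choose a dimension $n$ with $\lfloor c'\Lambda^2/s\rfloor\le n\le\Lambda^2/(2s)$, where $c'>0$ is an absolute constant. For small $c$, the condition $s\le c\Lambda$ then gives $n\ge256s$. By Lemma B.2, it suffices to show that a learner must achieve $\mathbf E[y\,h(x)]>\epsilon$.

**Case $k\ge\max\{k_0,L\}$.** Here $k\ge\kappa/2$. Use Proposition B.4 with $n=\lfloor c_1^2k/(100\sigma^2s)\rfloor$. The margin is $\gamma\ge10\sigma\sqrt k$, so $\Pr[\sigma\|Uz\|>\gamma]\le0.01$ by Markov's inequality. Hence $\mathrm{opt}_\sigma\le0.03$, and the learner achieves $\mathbf E[y\,h(x)]\ge0.9$.

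**Case $k<\max\{k_0,L\}$.** Here $L\ge\kappa/(k_0+1)$. Take $j=1$ and $\lambda^2=14s$, with relative density $1+y\sin\lambda w$. This distribution is $s$-hidden. Let $n=\lfloor L/(56\sigma^2s)\rfloor$.

Noise $\sigma$ under $D_U$ corresponds to noise $\sigma'=2\sigma\sqrt n$ on $w$, and
$$\mathbf E[y\sin(\lambda(w+\sigma'z))]=e^{-\lambda^2\sigma'^2/2}\,\mathbf E\sin^2\lambda w\ \ge\ \tfrac13e^{-28\sigma^2sn}\ \ge\ \tfrac13\sqrt\epsilon.$$
The function $\sin\lambda w$ is the average of the concepts $\mathrm{sign}(\sin\lambda w-\theta)$ over $\theta\in[-1,1]$. So under $D_U$, some $f\in\mathcal H(1)\subset\mathcal H(k)$ has
$$\mathbf E[y\,T_\sigma f(x)]\ge\tfrac13\sqrt\epsilon-2e^{-n/2}>3\epsilon.$$
The learner loses at most $2\epsilon$ in correlation, so $\mathbf E[y\,h(x)]>\epsilon$.

Finally, by Theorem 1.3 an SQ learner for $\mathcal F(k,\Gamma)$ yields one for $\mathcal H(k-1)$ on $\mathbb R^{d-1}$ at noise $\tilde\sigma=O_\Gamma(\sigma)$. For that problem $\kappa$ is no larger, and $\Lambda$ is smaller by a factor $O_\Gamma(1)$. The instances above use at most $d/2\le d-1$ coordinates, so they apply after $c$ is decreased. ∎

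*Proof of Corollary 1.7.* The upper bound is Theorem 1.5 with $s=\Lambda$.

For the lower bound, first let $x=0$ always and $\mathbf Ey=\pm2\epsilon$. Both classes contain the constant concepts, so a learner must find the sign of the bias. This requires tolerance below $2\epsilon$, which gives complexity $e^{\Omega(L)}$.

Let $c<1$ be a constant for which Theorem 1.6 holds for both $\mathcal H(k)$ and $\mathcal F(k,1/2)$. If $L\ge c^2\Lambda/2$, we are done. Otherwise $L<c^2R^2/2$. Pass to the subclass of dimension $k'=\min\{k,\lfloor c^2R^2/2\rfloor\}$, which is at least $\min\{k,5\}$ because $L>5$. Its parameters satisfy $\kappa'=k'+L\le c^2R^2$ and $\Lambda'=\Omega(\Lambda)$.

The choice $s=c\Lambda'$ then has $s\ge\kappa'$ and $\Lambda'^2/s\le R^2\le d$. By Theorem 1.6, a learner needs tolerance below $e^{-c\Lambda'}$ or at least $e^{\Lambda'}$ queries. ∎
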